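# K-SCALING WITHOUT A CEILING: THE EXACT PRICE OF EXCEEDING THE CRITICAL LEARNING RATE IN MINI-BATCH SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

K-scaling predicts that the best learning rate (LR) schedule depends on the batch size $B$ and data budget $D$ only through $x=B/B_c(D)$, and that warmup–stable–decay (WSD) replaces pure decay at $x=1$. Its derivation imposes a ceiling on the LR. We ask what remains when the ceiling is removed. For mini-batch SGD on Gaussian power-law regression with one unknown eigenvalue, we find the optimal loss over all nonnegative schedules, including its leading constant. The collapse survives, and the transition occurs exactly where the peak LR reaches the classical stability limit. The supercritical phase changes: WSD is optimal among unimodal schedules, but is strictly suboptimal overall for every $x>1$. Optimal schedules interleave a long step with a band of short steps. We obtain their local distribution in closed form by minimizing the second moment of a stable step-size law with prescribed mean. The loss penalty then grows as $x^{s/(k+1)}$ instead of $x^s$, where $s$ is the learning exponent, $\beta$ is the spectral exponent and $k=s+1/\beta>1$. If every eigenvalue is known, the critical batch size grows by a factor of order $(\log D)^\beta$, and no more.

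## 1 INTRODUCTION

At a fixed data budget, a larger batch leaves fewer updates, so each update must move further. Anonymous (2027) describe the consequences by *K-scaling*. The optimal peak LR rises with the batch size until it meets a ceiling $\eta_{\rm crit}$. Beyond this critical batch size (CBS), the schedule develops a stable phase at the ceiling and its decay ratio falls. They derive this picture within the functional scaling law (FSL) and observe it in language-model pretraining.

Both arms of the K come from the constraint $\eta\le\eta_{\rm crit}$. Without it, the FSL optimum does not depend on the batch size at all. But the classical limit $2/\lambda_{\max}$ applies to a *repeated* step, and a sequence of steps can be stable with an arbitrarily large mean (Young, 1953). This raises the question studied here:

> If no ceiling is imposed, does SGD still have a K-scaling transition, and what lies beyond it?

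We answer it for the exact expected risk of SGD in power-law regression, the model behind FSL. We normalize $\lambda_{\max}=1$, so that the classical limit is $2$.

**Theoretical results: a price replaces the ceiling.** FSL charges $m^2$ in noise for running at LR $m$. We show that the correct charge for running at *local mean* LR $m$ is

$$\Psi(m)=\min\Big\{\int\eta^2d\mu:\ \int\eta\,d\mu=m,\ \ \int\log|1-\eta\lambda|\,d\mu(\eta)\le0\ \text{ for a.e. }\lambda\in(0,1]\Big\},\tag{1.1}$$

where $\mu$ ranges over probability laws on $[0,\infty)$. We call a law satisfying the last condition *stable*. Stability is derived from the SGD dynamics and is not assumed. Theorem 1 solves (1.1), and Theorem 2 gives the resulting scaling profiles.

- For $x\le1$, pure decay is asymptotically optimal among all schedules, and batching costs nothing to leading order.
- For $x>1$, every schedule pays a penalty. The optimum replaces the stable phase of WSD by an oscillating phase whose mean LR exceeds $2$.

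**Theoretical results: where the ceiling comes from.** Restricting to schedules that rise and then fall restores the original K, with $\eta_{\rm crit}=2$ as a conclusion (Corollary 5.1). Revealing the whole spectrum moves the CBS, but only polylogarithmically (Theorem 3). The table lists the limiting ratio of the optimal loss to the ideal loss at the same budget.

| Schedules | Ratio equals 1 | Beyond that range |
|---|---|---|
| Unimodal | exactly for $x\le1$ | $\asymp x^{s}$ |
| Arbitrary, one eigenvalue unknown | exactly for $x\le1$ | $\asymp x^{s/(k+1)}$ |
| Arbitrary, spectrum known | for $x=o((\log D)^\beta)$ | diverges if $x\gg(\log D)^\beta$ |

## 2 RELATED WORK

**Optimal schedules under scaling laws.** FSL is due to Li et al. (2025). Li et al. (2026) minimize it under an LR ceiling, find the decay exponent $2\beta-1$, and prove rates for SGD up to constant factors. Bordelon & Mori (2026) study the corresponding control problem in a random feature model. Anonymous (2027) fix the decay shape and derive the shared CBS. These optimality results concern surrogate losses with a bounded LR. We optimize the discrete risk itself, with neither a bound nor a prescribed shape.

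**Long steps.** Chebyshev steps (Young, 1953) can be ordered to tolerate perturbations (Lebedev & Finogenov, 1971; Agarwal et al., 2021), and cyclic steps can exploit spectral gaps (Oymak, 2021; Goujaud et al., 2022). For noisy gradients, Bai & Zhou (2026) design long-step schedules under strong convexity. *The Sample Cost of Long Gradient Steps* (2027) studies the order of the sample budget that accelerated schedules need when batches may vary between steps. We keep the batch fixed and determine exact constants and optimizers.

**Potential theory.** The closest antecedent of (1.1) is the arcsine step-size law, which optimizes the noiseless contraction rate (Kalousek, 2017; Altschuler & Parrilo, 2024). We borrow from Altschuler and Parrilo the view of a step-size law as a charge whose potential is equalized. Bounded polynomials with two prescribed Taylor coefficients also arise in stabilized Runge–Kutta methods (Abdulle & Medovikov, 2001). To our knowledge, problem (1.1) and its solution are new.

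## 3 SETUP AND FUNCTIONAL SCALING LAWS

### 3.1 Learning Setup

Fix $\beta>1$, $s>0$ and $\sigma>0$. Put $\nu=2-1/\beta$ and $k=s+1/\beta$. We assume $k>1$, the case in which the CBS grows with $D$.

The features $X_j\sim\mathcal N(0,\lambda_j)$, $j\ge0$, are independent. The label is $\sum_j\theta_j^*X_j$ plus independent $\mathcal N(0,\sigma^2)$ noise. For $j\ge1$,

$$\lambda_j=j^{-\beta},\qquad v_j:=\lambda_j(\theta^*_j)^2=j^{-1-s\beta}.$$

Feature $0$ is irrelevant ($v_0=0$), and its variance $\lambda_0\in[0,1]$ is unknown.

SGD starts at zero and takes $N=D/B$ steps on the halved squared loss, each with $B$ fresh samples. A schedule is any deterministic $\eta\in[0,\infty)^N$. **We index steps backward**, so $\eta_N$ is applied first and $\eta_1$ last. Let $R(\eta;\lambda_0)=\mathbb E\sum_j\lambda_j(\theta_j-\theta_j^*)^2$ be the final excess risk, and set

$$\mathcal L(\eta)=\sup_{\lambda_0\in[0,1]}R(\eta;\lambda_0).$$

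By the Gaussian fourth-moment formula, a step of size $\eta$ updates $e_j=\lambda_j\mathbb E(\theta_j-\theta_j^*)^2$ by

$$e_j\mapsto q(\eta\lambda_j)e_j+\frac{\eta^2\lambda_j^2}{B}\Big(\sigma^2+\sum_le_l\Big),\qquad q(z)=(1-z)^2+\frac{z^2}B.$$

A *window* $I$ is a set of consecutive steps. Write $P_I(\lambda)=\prod_{i\in I}(1-\eta_i\lambda)$ and $Q_I(\lambda)=\prod_{i\in I}q(\eta_i\lambda)$, so that $Q_I\ge P_I^2$. If $R_i$ is the risk just before step $i$, then

$$R=\sum_jv_jQ_{[1,N]}(\lambda_j)+\frac1B\sum_{i=1}^N\eta_i^2(\sigma^2+R_i)\sum_j\lambda_j^2Q_{[1,i)}(\lambda_j).\tag{3.1}$$

### 3.2 Intrinsic Time and the Ideal Schedule

Let $t_I=\sum_{i\in I}\eta_i$, $t_i=t_{[1,i]}$ and $T=t_N$. Comparison with integrals gives, uniformly in $\lambda_0$,

$$S(t)=\sum_jv_je^{-2\lambda_jt}\sim C_St^{-s},\qquad K(t)=\sigma^2\sum_j\lambda_j^2e^{-2\lambda_jt}\sim C_Kt^{-\nu},\tag{3.2}$$

with $C_S=2^{-s}\Gamma(s)/\beta$ and $C_K=\sigma^22^{-\nu}\Gamma(\nu)/\beta$.

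FSL models the risk by $S(T)+B^{-1}\sum_i\eta_i^2K(t_{i-1})$. In its continuous power-law form, Cauchy–Schwarz bounds this below by $C_ST^{-s}+4\beta^2C_KT^{1/\beta}/D$. The minimizing time, the minimum, and the CBS are

$$T_0=\Big(\frac{sC_SD}{4\beta C_K}\Big)^{1/k},\qquad \mathcal L_0=(1+s\beta)C_ST_0^{-s},\qquad B_c(D)=\frac{D}{\beta T_0}.$$

With $x=B/B_c(D)$ we have $T_0=Nx/\beta$. The ideal loss $\mathcal L_0$ corresponds to the power decay of Li et al. (2026),

$$\bar\eta_i=2x\,(i/N)^{2\beta-1}.\tag{3.3}$$

## 4 THE NOISE COST OF A LONG MEAN STEP

For $a\in(0,1)$, define $w\in(0,1)$ and $1<\rho<\ell$ by

$$w\operatorname{artanh}w=\frac{\operatorname{artanh}a}{a},\qquad \rho=a^{-2},\qquad \ell=\frac{\rho-w^2}{1-w^2}.\tag{4.1}$$

**Theorem 1 (The least noisy stable law).** *Problem (1.1) has a unique minimizer $\mu_m$ for each $m\ge0$. For $m\le2$, it is $\delta_m$, and $\Psi(m)=m^2$. Each $m>2$ equals $a\ell$ for exactly one $a\in(0,1)$, and then*

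$$\mu_m=aw\,\delta_\ell+\frac{m}{\pi\eta(\ell-\eta)}\sqrt{\frac{\rho-\eta}{\eta-1}}\;\mathbf 1_{(1,\rho)}(\eta)\,d\eta,\qquad \Psi(m)=m\Big(\ell-\frac{\rho-1}2\Big).\tag{4.2}$$

*The function $\Psi$ is strictly convex and continuously differentiable, with*

$$\Psi'(m)-4\sim\frac1{\log\frac1{m-2}}\quad(m\downarrow2),\qquad \Psi(m)\sim\kappa m^3\quad(m\to\infty).\tag{4.3}$$

*Here $\kappa=(1-w_*^4)/2\approx0.2586$, where $w_*\operatorname{artanh}w_*=1$.*

**One long step and a band of short ones.** The long step $\ell$ supplies the fraction $w>0.83$ of the intrinsic time. The band $[1,\rho]$ exactly cancels the growth that this step causes at curvatures in $[1/\rho,1]$. For example, $a=0.7$ gives $m\approx4.07$. About 62% of the steps then equal $5.81$, the rest lie in $[1,2.04]$, and $\Psi(m)\approx1.30\,m^2$.

Chebyshev cycles are noisier. The cycle of length $n$ on $[0,1]$ has mean $m=2n$ and second moment $(m^3+2m)/3$. This is $1.5\,m^2$ at $m=4$, and its leading constant $1/3$ exceeds $\kappa$.

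## 5 K-SCALING WITHOUT AN ADMISSIBILITY CONSTRAINT

Let $m(u)\ge0$ be the local mean LR when a fraction $u$ of the steps remains, and let $t(u)=\int_0^um$. The limiting objective is

$$\mathcal J_x[m]=\frac{(x/\beta)^s}{1+s\beta}\Big(t(1)^{-s}+\gamma\int_0^1\Psi(m(u))\,t(u)^{-\nu}du\Big),\qquad\gamma=\frac s{4\beta}\Big(\frac\beta x\Big)^k.\tag{5.1}$$

The integrand is taken to be zero where $t=0$. With $m^2$ in place of $\Psi(m)$, this is the FSL divided by $\mathcal L_0$, and its minimum is $1$.

Let $g$ be the inverse of the increasing function $m\mapsto m\Psi'(m)-\Psi(m)$, and let $A(y)=\Psi'(g(y))$. Define $h$ and $\tau$ by

$$\frac1\tau=\int_0^1\frac{dz}{g(hz^\nu)},\qquad(\beta\tau)^{k-1}A(h)=4x^k.\tag{5.2}$$

Let $m_x=t'$, where $t$ is the strictly increasing solution of $t'=g(h(t/\tau)^\nu)$ with $t(0)=0$. Set $\Lambda(x)=\mathcal J_x[m_x]$.

**Theorem 2 (Collapse over all schedules).** *Let $D\to\infty$ with $B/B_c(D)\to x\in(0,\infty)$. Then*

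$$\inf_\eta\mathcal L(\eta)/\mathcal L_0\longrightarrow\Lambda(x).$$

*For every sequence of schedules attaining this limit, $\frac1N\sum_i\delta_{(i/N,\eta_i)}$ converges weakly to $du\,\mu_{m_x(u)}(d\eta)$. Moreover:*

1. *If $x\le1$, then $\Lambda(x)=1$ and $m_x(u)=2xu^{2\beta-1}$.*
2. *If $x>1$, then $\Lambda(x)>1$. There is a decay ratio $r(x)\in(0,1)$ such that $m_x(u)=2(u/r)^{2\beta-1}$ for $u\le r$ and $m_x(u)>2$ for $u>r$. The ratio $r(x)$ decreases continuously from $1$, and the peak mean LR $M(x)=m_x(1)$ increases from $2$.*
3. *As $x\downarrow1$, $M(x)=2+\exp\big(-\frac{1+o(1)}{4(x-1)}\big)$. As $x\to\infty$,*

$$M(x)\asymp x^{\frac k{k+1}},\qquad r(x)\asymp x^{-\frac{k(3-\nu)}{\nu(k+1)}},\qquad\Lambda(x)\asymp x^{\frac s{k+1}}.$$

**Why the transition survives.** A schedule cannot let a sharp direction grow exponentially and repair it later. The term $R_i$ in (3.1) leaks any such excursion into the flat directions, which do not forget it. Good schedules are therefore stable on every long window. A local mean above $2$ then requires fluctuating steps, and fluctuations add noise without adding intrinsic time. This surcharge begins exactly at $x=1$. The upper arm of the K is flat to infinite order there, although it has no plateau.

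**Recovering the original K.** Call a schedule *unimodal* if it is nondecreasing and then nonincreasing. This covers any monotone warmup followed by any monotone decay.

**Corollary 5.1.** *Over unimodal schedules, $\inf\mathcal L/\mathcal L_0$ converges to a limit $\bar\Lambda(x)$, which equals $1$ for $x\le1$. For $x>1$, asymptotically optimal unimodal schedules converge to the WSD profile $2\min\{1,(u/\bar r)^{2\beta-1}\}$, where $\bar r\in(0,1)$ solves*

$$y^{k-1}\big(1+(y/\bar r)^\nu\big)=2x^k,\qquad y=\beta(2-\nu\bar r).\tag{5.3}$$

*We have $\bar\Lambda(x)>\Lambda(x)$ for every $x>1$, and $\bar\Lambda(x)\asymp x^s$ as $x\to\infty$.*

**Steps versus batch size.** Along a level set of $\mathcal L_0(D)\Lambda(x)$, we have $N\propto\Lambda^{1/s}/x$ and $B\propto x\Lambda^{(k-1)/s}$. Below the CBS this gives $N\propto1/B$. Above it, the unimodal curve reaches a floor on the number of steps, while the unrestricted curve continues as $N\asymp B^{-1/2}$.

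## 6 REVISITING THE CRITICAL BATCH SIZE WHEN THE SPECTRUM IS KNOWN

A step of size $1/\lambda_j$ multiplies the existing error in direction $j$ by $q(1)=1/B$. A schedule that knows every eigenvalue can use such steps as resets.

**Theorem 3 (A polylogarithmic shift).** *Let $\lambda_0=0$, let $D\to\infty$, and let $x=B/B_c(D)\ge1$ depend on $D$.*

1. *If $x/(\log D)^\beta\to0$, then $\inf_\eta R(\eta;0)/\mathcal L_0\to1$. This is achieved by lowering a vanishing fraction of the steps in (3.3).*
2. *If $x/(\log D)^\beta\to\infty$, then $\inf_\eta R(\eta;0)/\mathcal L_0\to\infty$.*

One reset pays for about $\log B$ steps of growth, so about $\log B$ directions can be controlled at once. The effective top eigenvalue becomes $\lambda_{\log B}\asymp(\log D)^{-\beta}$. In particular, no schedule improves the CBS exponent $1-1/k$, even with full knowledge of the spectrum. By Theorem 2, one unknown eigenvalue removes the entire gain.

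## 7 CONCLUSION AND DISCUSSION

In this model, the collapse and the transition at $x=1$ are properties of SGD and need no admissibility constraint. The saturated peak LR and the constant stable phase come from restricting to unimodal schedules. Without that restriction, the ceiling is replaced by the explicit cost $\Psi$.

**Scope.** The results concern Gaussian least squares, a constant batch size, and deterministic nonnegative schedules. We report no experiments and make no claim that the oscillating schedules help on neural networks. The large-$x$ statements in Section 5 take $D\to\infty$ first. For a known spectrum, we do not determine the loss profile at $x\asymp(\log D)^\beta$.

## A PROOF OF THEOREM 1

The law $\delta_m$ is stable exactly when $m\le2$, so Jensen's inequality settles that range. Now fix $a\in(0,1)$ and put $m=a\ell$. From (4.1), $(\ell-\rho)/(\ell-1)=w^2$.

**The candidate and its moments.** Consider

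$$F(z)=\frac1z+\frac{m}{z(z-\ell)}\sqrt{\frac{z-\rho}{z-1}},$$

where the root is analytic off $[1,\rho]$ and tends to $1$ at infinity. The residue at $0$ is $1-m/(a\ell)=0$, and the residue at $\ell$ is $aw$. On $(1,\rho)$, the function $-\pi^{-1}\operatorname{Im}F(\eta+i0)$ is the density in (4.2). Cauchy's formula gives $F(z)=\int(z-\eta)^{-1}d\mu_m(\eta)$. The expansion

$$F(z)=\frac1z+\frac m{z^2}+\frac{m(\ell-(\rho-1)/2)}{z^3}+O(z^{-4})$$

shows that $\mu_m$ is a probability law with the stated moments.

**Stability.** For $y\ge1$, let $U(y)=\int\log|1-\eta/y|\,d\mu_m(\eta)$. This function is continuous away from $\ell$, and $U'=\operatorname{Re}F-1/y$. Hence $U$ is constant on $[1,\rho]$.

For $y>\rho$, substitute $z=\sqrt{(y-\rho)/(y-1)}\in(0,1)$. Then

$$\frac{dU}{dz}=\frac{2a(\rho-w^2)z^2}{(\rho-z^2)(z^2-w^2)},\qquad U=\log\frac{1+az}{1-az}-aw\log\Big|\frac{w+z}{w-z}\Big|.$$

The constant of integration is the same on both sides of $\ell$, because $U-aw\log|y-\ell|$ is analytic there. It is zero by (4.1) and $U(\infty)=0$. So $U$ vanishes on $[1,\rho]$, decreases on $(\rho,\ell)$, and increases to $0$ on $(\ell,\infty)$. Thus $\mu_m$ satisfies the stability inequality for *every* $\lambda=1/y\in(0,1]$.

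**A dual certificate.** Put $d=(\rho-1)/2$ and use the coordinate $\eta=1+d+d\xi$. The band becomes $[-1,1]$, and $\ell$ becomes $\xi_0=\cosh\vartheta$, where $\vartheta=2\operatorname{artanh}w$. Define

$$\chi(\xi)=\int_0^\infty\frac{dz}{\xi+\cosh z},\qquad\text{so that}\qquad\chi(\cosh\psi)=\frac\psi{\sinh\psi}.$$

This function is positive, decreasing and strictly convex, with $\chi(1)=1$ and $\chi'(1)=-1/3$. Set $p=-1/\chi'(\xi_0)$ and $b=\xi_0+p\chi(\xi_0)$. By tangency,

$$f(\xi):=p\chi(\xi)+\xi-b\ge0\quad\text{on }[1,\infty),\qquad\text{with equality only at }\xi_0.$$

As a function of $\xi_0$, the number $b$ has derivative $\chi\chi''/\chi'^2>0$ and equals $4$ at $\xi_0=1$. So $b>4$. Therefore $\Omega(\xi)=p-b\xi+2\xi^2-1$ decreases on $[-1,1]$ to $\Omega(1)=f(1)>0$. Let $\omega$ be the positive measure on $[1,\rho]$ given in the coordinate $\xi$ by $d^2\,\Omega(\xi)\,\mathrm d\xi/(\pi\sqrt{1-\xi^2})$.

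For $\xi=(z+1/z)/2$ with $|z|\ge1$, expanding the logarithm gives the classical identities

$$\frac1\pi\int_0^\pi\log|\xi-\cos\alpha|\cos(n\alpha)\,d\alpha=\begin{cases}\log|z/2|,&n=0,\\-\operatorname{Re}(z^{-n})/n,&n\ge1.\end{cases}\tag{A.1}$$

Let $A_a=2+2d+bd$. By (A.1), there is a constant $H_a$ such that

$$\Phi(\eta):=\eta^2-A_a\eta+H_a+\int\log|1-\eta/y|\,d\omega(y)=d^2\begin{cases}0,&|\xi|\le1,\\ f(\xi)\sinh\psi,&\xi=\cosh\psi,\\ p\psi+b\sinh\psi+\frac12\sinh2\psi,&\xi=-\cosh\psi,\end{cases}$$

where $\psi>0$. Hence $\Phi\ge0$, with zero set $[1,\rho]\cup\{\ell\}$. Integrating $\Phi$ against any stable law $\mu$ with finite second moment gives

$$\int\eta^2d\mu\ge A_a\int\eta\,d\mu-H_a.\tag{A.2}$$

Equality holds exactly when $\mu$ is supported on $[1,\rho]\cup\{\ell\}$ and $\int\log|1-\eta/y|\,d\mu=0$ for a.e. $y\in[1,\rho]$. The law $\mu_m$ has both properties, so it is a minimizer.

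**Uniqueness.** Suppose $\mu$ also attains equality in (A.2). Write $\mu-\mu_m=\epsilon\delta_\ell+\mu'$, with $\mu'$ supported on the band. Let $\hat\delta$ be the balayage of $\delta_\ell$ onto the band (Saff & Totik, 1997). It is a probability measure satisfying

$$\int\log|y-\eta|\,d\hat\delta(\eta)=\log|y-\ell|-\vartheta\qquad(y\in[1,\rho]).$$

The measure $\epsilon\hat\delta+\mu'$ has mass zero, and its logarithmic integral equals the constant $-\epsilon\vartheta$ a.e. on the band. By (A.1), all its Chebyshev moments vanish, so it is zero. Hence $\epsilon\vartheta=0$ and $\mu=\mu_m$.

**Limits and regularity.** As $a\to0$, we have $w\to w_*$ and $m\sim1/(a(1-w_*^2))$. Substitution in (4.2) gives $\Psi(m)\sim\kappa m^3$.

As $a\to1$, put $\varphi=2\operatorname{artanh}a$. Equation (4.1) reads $\varphi=aw\vartheta$, so $\vartheta-\varphi\sim4\vartheta e^{-\vartheta}$. Since $\ell-1=\cosh^2(\vartheta/2)/\sinh^2(\varphi/2)$, we get $m-2\sim4\vartheta e^{-\vartheta}$. Also,

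$$d=O(e^{-\vartheta}),\qquad d\,\xi_0=1+O(\vartheta e^{-\vartheta}),\qquad b/\xi_0=2+\frac1{\vartheta-1}+O(e^{-2\vartheta}).$$

Therefore $A_a-4\sim1/\vartheta\sim1/\log\frac1{m-2}$.

The map $a\mapsto m$ is continuous. It is injective because the unique minimizer determines $\rho$. It is therefore a homeomorphism onto $(2,\infty)$. At each $m$, the function $\Psi$ has a supporting line that touches it only there, with slope $2m$ for $m\le2$ and $A_a$ otherwise. These slopes vary continuously, so $\Psi$ is strictly convex and $C^1$. This also proves (4.3). □

## B THE LIMIT PROBLEM

**The minimizer.** Both $\tau$ and $A(h)$ are continuous and increasing in $h$, and $A$ ranges over $(0,\infty)$. Since $k>1$, (5.2) has a unique solution. Its first equation says that the profile $m_x$ has $t(1)=\tau$.

The tangent inequality for $\Psi$ reads

$$\Psi(m)\ge A(y)m-y,\qquad\text{with equality only at }m=g(y).\tag{B.1}$$

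Put $\zeta=h\tau^{-\nu}$. For an arbitrary profile, apply (B.1) with $y=\zeta t(u)^\nu$ and integrate:

$$t(1)^{-s}+\gamma\int_0^1\Psi(m)t^{-\nu}du\ \ge\ E(t(1)),\qquad E(z)=z^{-s}+\gamma\int_0^zt^{-\nu}A(\zeta t^\nu)\,dt-\gamma\zeta.$$

Equality holds exactly when $t>0$ on $(0,1]$ and $m=g(\zeta t^\nu)$ a.e. The derivative $E'(z)$ has the sign of $\gamma z^{k-1}A(\zeta z^\nu)-s$. This expression increases in $z$ and vanishes at $\tau$ by (5.2). Hence $m_x$ is the unique minimizer of $\mathcal J_x$.

**The two phases.** For $y\le4$, we have $g(y)=\sqrt y$ and $A(y)=2\sqrt y$. So $x\le1$ gives $h=4x^2$ and $\tau=x/\beta$, which is item 1 of Theorem 2.

For $x>1$, we have $h>4$, and $M=g(h)>2$ increases with $x$. The profile is a power of $u$ until $\zeta t^\nu=4$. This occurs at

$$u=r=\beta\tau(4/h)^{1/\nu},\qquad\text{where}\qquad\frac\beta r=\int_0^{(h/4)^{1/\nu}}\frac{dz}{g(4z^\nu)}.$$

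Thus $r$ decreases continuously from $1$. On $(r,1]$ we have $\Psi(m_x)>m_x^2$, so $\Lambda(x)>1$. This is item 2.

**Asymptotics.** Since $A(h)=\min_{m>0}(\Psi(m)+h)/m$, we have $A'=1/g$. So $x$ is a $C^1$ function of $h$, and $x-1\sim(h-4)/8$ near $h=4$. By (4.3),

$$h-4=M\Psi'(M)-\Psi(M)-4\sim\frac2{\log\frac1{M-2}}.$$

This gives the first claim of item 3.

Convexity and (4.3) give $\Psi'(m)\sim3\kappa m^2$. Hence $g(y)\asymp\min\{y^{1/2},y^{1/3}\}$ and $A(y)\asymp y^{1/2}+y^{2/3}$. For large $h$, it follows that $\tau\asymp M\asymp h^{1/3}$, $x^k\asymp M^{k+1}$ and $r\asymp M^{1-3/\nu}$. Finally,

$$\tau^{-s}\le E(\tau)\lesssim\tau^{-s}+\gamma\tau^{1-\nu}A(h)=(1+s)\tau^{-s}.$$

So $\Lambda\asymp(x/\tau)^s$, which completes item 3. □

## C CONNECTION TO EXACT SGD: PROOFS OF THEOREM 2 AND COROLLARY 5.1

Below, $c$ and $C$ denote positive constants independent of $D$.

### C.1 Lower Bound

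**Moments of a good schedule.** If $\lambda\le1/(2+2T)$, then $P_I(\lambda)\ge1-\lambda T\ge1/2$ for every window. Keeping only these directions in (3.1) gives, for every schedule and every $\lambda_0$,

$$R\ge c(1+T)^{-s}+\frac{c(1+T)^{-\nu}}B\sum_i\eta_i^2(\sigma^2+R_i).\tag{C.1}$$

Suppose $R\le C\mathcal L_0$. The first term gives $T\gtrsim T_0$. The second, together with $\sum_i\eta_i^2\ge T^2/N$, gives $T\lesssim T_0$ and then $\sum_i\eta_i^2\lesssim T_0^2/N$. Thus

$$\frac1N\sum_i\eta_i\asymp x,\qquad\frac1N\sum_i\eta_i^2\lesssim x^2.\tag{C.2}$$

Suppose also that $c\le x\le D^{o(1)}$, and fix $\epsilon>0$. For $\lambda\le N^{-3/4}$, we have $\lambda^2\sum_i\eta_i^2\to0$. Hence $P_I(\lambda)^2=(1+o(1))e^{-2\lambda t_I}$, uniformly in $I$. Larger eigenvalues contribute only $O(e^{-2\epsilon N^{1/4}})$ to $S(t+\epsilon N)$ and $K(t+\epsilon N)$. By (3.1) and (3.2),

$$R\ge(1-o(1))\Big[C_S(T+\epsilon N)^{-s}+\frac{C_K}B\sum_i\eta_i^2(t_{i-1}+\epsilon N)^{-\nu}\Big].\tag{C.3}$$

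**Every window is nearly stable.** Suppose $\mathcal L(\eta)\le C\mathcal L_0$. For large $D$, this implies $\mathcal L\le1$ and $T\le D$. We claim that

$$|P_I(\lambda)|\le D^C\qquad\text{for every window }I\text{ and every }\lambda\in(0,1].\tag{C.4}$$

Call a step *expanding* if $\eta_i\lambda>2$. Its factor in $|P_I(\lambda)|$ is at most $T$, and all other factors are at most $1$. So we may assume that $I$ contains at least two expanding steps. Let $i'$ be the first one applied, $i''$ the last, and $I'$ the window strictly between them.

Take $\lambda_0=\lambda$. Step $i'$ leaves $e_0\ge4\sigma^2/B$, so $R_{i''}\ge4\sigma^2P_{I'}(\lambda)^2/B$. Since $\eta_{i''}>2$, (C.1) gives $R_{i''}\le CB(1+T)^\nu$. The claim follows from $|P_I|\le T^2|P_{I'}|$.

**Passing to the limit.** We use the standard Young-measure argument. Let $B/B_c\to x$, and take schedules with $\mathcal L\le C\mathcal L_0$. By (C.2), along a subsequence, $\frac1N\sum_i\delta_{(i/N,\eta_i)}$ converges weakly to some $du\,\Pi_u(d\eta)$. Continuous test functions of at most linear growth pass to the limit. If $m(u)$ is the mean of $\Pi_u$, then $t_{\lfloor uN\rfloor}/N\to t(u)=\int_0^um$ uniformly.

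For continuous $\phi\ge0$, the function $\eta\mapsto\int_0^1\phi(\lambda)\log|1-\eta\lambda|\,d\lambda$ is continuous and grows at most logarithmically. Since $\log D=o(N)$, (C.4) yields

$$\int_{u_1}^{u_2}\!\int_0^1\phi(\lambda)\int\log|1-\eta\lambda|\,d\Pi_u(\eta)\,d\lambda\,du\le0$$

for all $u_1<u_2$ and all such $\phi$. So for a.e. $u$, the law $\Pi_u$ is stable, and $\int\eta^2d\Pi_u\ge\Psi(m(u))$.

Apply lower semicontinuity in (C.3), and then let $\epsilon\downarrow0$ by monotone convergence. This bounds $\liminf\mathcal L/\mathcal L_0$ below by (5.1), with $\int\eta^2d\Pi_u$ in place of $\Psi(m(u))$. Hence

$$\liminf\mathcal L/\mathcal L_0\ge\mathcal J_x[m]\ge\Lambda(x).$$

If the schedules attain $\Lambda(x)$, then $m=m_x$ by Appendix B, and $\Pi_u=\mu_{m_x(u)}$ a.e. by Theorem 1. Every subsequential limit is the same, so the whole sequence converges.

### C.2 Upper Bound

**Lemma C.1.** *Let $1\le G=D^{o(1)}$ and $G^{-1}\le x\le G$. Suppose that, for all $i$, all windows $I$ and all $j\ge0$,*

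$$G^{-1}\le\eta_i(N/i)^{2\beta-1}\le G,\qquad Q_I(\lambda_j)\le Ge^{-\lambda_jt_I/G}.\tag{C.5}$$

*Then, with $i_0=\lceil N^{1-1/(4\beta)}\rceil$ and errors uniform in $\lambda_0$,*

$$R\le(1+o(1))\Big[C_ST^{-s}+\frac{C_K}B\sum_{i>i_0}\eta_i^2t_{i-1}^{-\nu}\Big]+o(\mathcal L_0).$$

*Proof.* Write $\preceq$ for inequality up to a factor $D^{o(1)}$. We have $N=D^{1/k+o(1)}$, $B=N^{k-1+o(1)}$ and $\mathcal L_0=N^{-s+o(1)}$. By (C.5) and (3.2),

$$\sum_jv_jQ_I(\lambda_j)\preceq(1+t_I)^{-s},\qquad\sum_j\lambda_j^2Q_I(\lambda_j)\preceq(1+t_I)^{-\nu}.$$

Apply (3.1) to the steps preceding step $i$. Since $\nu>1$ and all steps are at most $G$,

$$R_i\preceq(1+T-t_i)^{-s}+\frac{\sigma^2+\max_lR_l}B.$$

Thus $\max_lR_l\preceq1$, and $R_i\to0$ uniformly for $i\le N-i_0$.

Since $2\beta\nu=2(2\beta-1)$, (C.5) gives $\eta_i^2(1+t_{i-1})^{-\nu}\preceq N^{-\nu}$. Each step therefore contributes $\preceq\mathcal L_0/N$ to (3.1). The first and last $i_0$ steps together contribute $o(\mathcal L_0)$.

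For every other step, $t=t_{i-1}$ satisfies $t\succeq N^{1/2}$. If $\lambda\le t^{-3/4}$, the inequality $q(z)\le e^{-2z+2z^2}$ gives $Q_{[1,i)}(\lambda)\le e^{-2\lambda t+2G/\sqrt t}$. For larger eigenvalues, (C.5) gives $Q_{[1,i)}\le Ge^{-t^{1/4}/G}$. Hence

$$\sigma^2\sum_j\lambda_j^2Q_{[1,i)}(\lambda_j)\le(1+o(1))C_Kt^{-\nu}.$$

The same split bounds the signal term by $(1+o(1))C_ST^{-s}$. □

**From laws to cycles.** Fix $m>1$ and $\epsilon>0$. The law $\mu_m$ is supported in $[1,\ell]$, where we put $\ell=m$ if $m\le2$. For small $\delta>0$, the law $\tilde\mu=(1-\delta)\mu_m+\delta\,\delta_1$ has its first two moments within $\epsilon/2$ of those of $\mu_m$. By Appendix A, its stability integral is strictly negative at every $\lambda\in(0,1]$.

Approximate $\tilde\mu$ weakly by uniform laws on finite lists in $[1,\ell]$, and let $P$ be the product polynomial of a list. The function $\log|1-\eta\lambda|$ is jointly upper semicontinuous and bounded above. By compactness, eventually $\max_{[1/\ell,1]}|P|<1$. On $[0,1/\ell]$, we have $0\le P(\lambda)\le e^{-\lambda}$.

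We obtain a list whose first two moments are within $\epsilon$ of $m$ and $\Psi(m)$, and which satisfies $|P(\lambda)|\le e^{-c\lambda}$ on $[0,1]$. For large $B$, one pass through this list has

$$Q(\lambda)\le P(\lambda)^2+C\lambda^2/B\le e^{-c\lambda}.$$

**The schedule.** Where $m_x(i/N)\le1$, set $\eta_i=m_x(i/N)$. Note that $q(z)\le e^{-z/2}$ for $z\le1$ and $B\ge2$. Divide the remaining range of $u$ into finitely many intervals of length at most $\epsilon$. On each interval, repeat the list for one value of $m_x$ taken there, and fill the leftover positions with steps of size $1$.

Every window consists of complete cycles, single steps of size at most $1$, and at most two partial cycles. So (C.5) holds for all $\lambda_0$, with a constant $G$ depending on $\epsilon$. After normalization, the sum in Lemma C.1 is a Riemann sum with bounded terms. As $D\to\infty$ and then $\epsilon\to0$, the resulting bound on $\mathcal L/\mathcal L_0$ tends to $\mathcal J_x[m_x]$. This completes the proof of Theorem 2. □

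### C.3 Unimodal Schedules

In a unimodal schedule, the steps exceeding $2+\epsilon$ form a window. If $\mathcal L\le C\mathcal L_0$, then (C.4) at $\lambda=1$ shows that this window has $O(\log D)$ steps. Hence $\Pi_u$ is supported on $[0,2]$, and the lower bound becomes $\bar\Lambda(x)=\min_{0\le m\le2}\mathcal J_x[m]$.

For $m\in[0,2]$ and $y>4$, inequality (B.1) holds with $g(y)=2$ and $A(y)=2+y/2$, because $(m-2)(m-y/2)\ge0$. With these replacements, Appendix B gives a unique minimizer $\bar m_x$. It equals $m_x$ for $x\le1$ and has the stated WSD form for $x>1$. In the latter case, $\tau=2-\nu\bar r$ and $h=4(\beta\tau/\bar r)^\nu$, so (5.2) becomes (5.3).

The schedule $\eta_i=(1-\epsilon)\bar m_x(i/N)$ is monotone. It satisfies (C.5), since $q(z)\le e^{-\epsilon z}$ on $[0,2-2\epsilon]$ for large $B$. Lemma C.1 gives the matching upper bound, and convergence of optimal schedules follows as in C.1.

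For $x>1$, uniqueness of $m_x$ gives $\bar\Lambda>\Lambda$. Finally, $t(1)\le2$ gives $\bar\Lambda\gtrsim x^s$, and the fixed profile $2u^{2\beta-1}$ gives $\bar\Lambda\lesssim x^s$ for $x\ge1$. □

## D PROOF OF THEOREM 3

**Part 1: lower bound.** By Cauchy–Schwarz,

$$\sum_i\eta_i^2(t_{i-1}+\epsilon N)^{-\nu}\ge\frac1N\Big(\int_0^T(t+\epsilon N)^{-\nu/2}dt\Big)^2.$$

Insert this in (C.3), use $T\gtrsim N$, and let $\epsilon\downarrow0$. This gives $\liminf R/\mathcal L_0\ge1$.

**Part 1: construction.** Let $J=\lceil(2x)^{1/\beta}\rceil$ and $W=\sqrt{J\log D}$. Then $J=o(W)$ and $W=o(\log D)$. For $j\le J$, let $W_j$ be the largest power of two not exceeding $W/\log(eJ/j)$. We have

$$\sum_{j\le J}\frac1{W_j}\le\frac2W\sum_{j\le J}\log\frac{eJ}j\le\frac{4J}W\to0.$$

By Kraft's inequality, there are pairwise disjoint residue classes $E_j$ modulo $W_j$. This is the dyadic construction of pinwheel scheduling (Holte et al., 1989). With $\bar\eta$ as in (3.3), set $\eta_i=\min\{\bar\eta_i,j^\beta\}$ for $i\in E_j$, and $\eta_i=\bar\eta_i$ otherwise.

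The first condition of (C.5) holds for any $G\ge2x$. For the second, fix $j$ and split a window into two parts.

- Where $\bar\eta_i\le j^\beta$, each factor is at most $e^{-\eta_i\lambda_j/2}$. For $j\ge J$, this covers the whole window.
- Where $\bar\eta_i>j^\beta$, each factor is at most $2(J/j)^{2\beta}\le(eJ/j)^{2\beta}$. Any $W_j$ or fewer such steps have product at most $e^{2\beta W}$. Any $W_j$ consecutive ones include a reset, so their product is at most $e^{2\beta W}/B\le e^{-1}$. Thus $n$ consecutive steps have product at most $e^{2\beta W+1-n/W}$, and their intrinsic time is at most $2xn$.

So (C.5) holds with $G=\max\{e^{2\beta W+1},2xW\}=D^{o(1)}$.

At most $4Ji/W+J$ of the steps $1,\dots,i$ were lowered. Hence $t_i\sim\sum_{l\le i}\bar\eta_l$, uniformly for $i\ge i_0$. Since $\eta_i\le\bar\eta_i$, Lemma C.1 gives $R\le(1+o(1))\mathcal L_0$.

**Part 2.** Suppose $R\le C\mathcal L_0$ along a subsequence. By (C.2) and the Paley–Zygmund inequality, at least $cN$ steps satisfy $\eta_i\ge cx$. Now put $J=\lceil\log D\rceil$ and

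$$\Gamma_J(\eta)=\frac1J\sum_{J<j\le2J}\log q(\eta j^{-\beta}).$$

We claim that $\Gamma_J\ge-C$ on $[0,\infty)$. Write $\eta=y^\beta$. For the index $j$ nearest to $y$, use $q\ge1/(B+1)\ge1/(D+1)$. For the other indices, use

$$|1-(y/j)^\beta|\ge|1-y/j|\ge\frac{|j-y|}{2J}.$$

The $n$-th nearest of these is at distance at least $n/2$ from $y$. Therefore

$$J\,\Gamma_J(\eta)\ge-\log(D+1)+2\log\frac{(J-1)!}{(4J)^{J-1}}\ge-CJ.$$

On the other hand, $x/J^\beta\to\infty$, so $\Gamma_J(\eta)\to\infty$ uniformly over $\eta\ge cx$. Hence $\sum_i\Gamma_J(\eta_i)\ge0$ for large $D$, and some $j\le2J$ has $Q_{[1,N]}(\lambda_j)\ge1$. By (3.1), $R\ge(2J)^{-1-s\beta}$. This contradicts $R\le C\mathcal L_0\asymp D^{-s/k}$. □
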